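\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}\newtheorem{defn}{Definition}
\theoremstyle{remark}\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bw}{\bm{\omega}}
\newcommand{\Aff}{\mathrm{Aff}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{A spectral mixture representation of non-stationary kernels\\ with locally varying Mahalanobis distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
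Langren\'e, Warin and Gruet used Schoenberg's theorem to obtain random Fourier features for the isotropic kernels that are valid in every dimension, and asked for a non-stationary version of their mixture representation. The standard non-stationary version of such a kernel, due to Paciorek and Schervish, lets the Mahalanobis matrix depend on the location. In this paper, we determine all the ways of doing so. We consider every continuous formula that computes a covariance from two points and their two local matrices, is always positive definite, and does not depend on the choice of coordinates. Our main theorem states that if such a formula is valid in a single dimension $D$, then in dimension $d\ll D$ it is close, with an explicit error bound, to a mixture of finite products of Gaussian kernels with complex weights. For formulas valid in every dimension, the representation is exact and unique. It follows that the Paciorek--Schervish kernel is the only one to lose as little correlation as possible when the local matrix changes, and that its determinant prefactor admits only integer powers. We also cover spatially varying shape parameters, obtain new closed-form kernels, and show that every kernel in the class has random features which modulate the stationary Fourier features.
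\end{abstract}

\section{Introduction}

Throughout, $\cP_d$ is the set of real symmetric positive definite $d\times d$ matrices, $\Sigma\oplus\Sigma'$ is a block diagonal matrix, and a real or complex kernel is \emph{positive definite} if all its Gram matrices are positive semidefinite. Let $k$ be continuous on $[0,\infty)$ with $k(0)=1$. By Schoenberg's theorem \cite{Sch}, the Mahalanobis kernels $k(\bu^\top\Sigma^{-1}\bu)$, $\bu=\bx-\bx'$, are positive definite in every dimension if and only if
\begin{equation}\label{eq:sch}
k(q)=\E[e^{-qR}]
\end{equation}
for a random variable $R\ge0$. The random Fourier features \cite{RR} of such a kernel have frequencies $\bm\eta=\sqrt{2R}\,\Sigma^{-1/2}\bm N$, where $\bm N$ is a standard Gaussian vector. Langren\'e, Warin and Gruet \cite{LWG} developed this into sampling formulas for the profiles $k(q^{\alpha/2})$, $0<\alpha\le2$. They closed by asking for a spectral mixture representation of non-stationary kernels.

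The usual way to remove stationarity from a Mahalanobis kernel is to attach a matrix $\Sigma(\bx)\in\cP_d$ to each point. Write $\Sigma=\Sigma(\bx)$, $\Sigma'=\Sigma(\bx')$ and $\bar\Sigma=(\Sigma+\Sigma')/2$. Extending \cite{Gibbs,HSK}, Paciorek and Schervish \cite{PS} proved that
\begin{equation}\label{eq:PS}
B\,k(Q),\qquad B:=\frac{(\det\Sigma\,\det\Sigma')^{1/4}}{(\det\bar\Sigma)^{1/2}},\qquad Q:=\bu^\top\bar\Sigma^{-1}\bu,
\end{equation}
is positive definite for every field $\Sigma(\cdot)$ and every $k$ of the form \eqref{eq:sch}. Stein \cite{Stein} let the profile $k$ vary as well, and Emery and Arroyo \cite{EA} gave a spectral simulation algorithm. The construction remains a reference point for new models \cite{AMPR,Yar}.

These results give sufficient conditions, whereas Schoenberg's theorem also says that no other kernels exist. The distinction matters, because \eqref{eq:PS} has a known side effect. The prefactor $B$ is smaller than $1$ when $\Sigma\ne\Sigma'$, and it decays exponentially with the number of directions in which the two matrices differ. Nearby points with different local matrices are therefore weakly correlated. Is there a better formula, and what are all the formulas?

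We answer these questions for formulas $K(\bu;\Sigma,\Sigma')$ which, like the Mahalanobis distance, are unaffected by linear changes of coordinates. We call them \emph{rules}. Our contributions are as follows.
\begin{itemize}
\item We prove that every rule valid in one dimension $D$ is approximated in dimension $d\ll D$ by a mixture of finite products of explicit Gaussian factors (Theorem~\ref{thm:finite}). In each factor, $\bar\Sigma$ is replaced by $z\Sigma+\bar z\Sigma'$ with $\re z=1/2$. For smooth rules the uniform error is $\mathcal O((d/D)^{1/3})$.
\item We deduce that the rules valid in every dimension are exactly these mixtures, and that the mixing law is unique (Theorem~\ref{thm:all}).
\item We characterize \eqref{eq:PS} by an extremal property (Corollary~\ref{cor:opt}), and find all valid functions of $B$ and $Q$ (Corollary~\ref{cor:BQ}).
\item We extend the classification to spatially varying shape parameters, such as the exponent $\alpha$ of \cite{LWG}, and find the largest possible correlation between two local profiles (Corollary~\ref{cor:marks}).
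\item We give new closed-form kernels (Table~\ref{tab}) and a random feature formula for the whole class (Proposition~\ref{prop:rff}).
\end{itemize}

The closest earlier work lies outside the kernel literature. A rule is the same thing as a positive definite function on the affine group which is bi-invariant under orthogonal matrices. Spherical functions of infinite-dimensional classical groups were constructed by Olshanski \cite{Ols} and studied by Pickrell \cite{Pic}. Nessonov classified them for the complex general linear group \cite{Nes1}, and later treated related complex groups, including groups of motions \cite{Nes2}. Theorem~\ref{thm:all} is a real counterpart of his classification, and the shape of the answer is the one that this theory predicts. Those results concern the infinite-dimensional group. We know of no analogue, real or complex, of the finite-dimensional Theorem~\ref{thm:finite}, which stands to Theorem~\ref{thm:all} as the bounds of Diaconis and Freedman \cite{DF} stand to Schoenberg's theorem. Its proof combines an induction modelled on the rank of unitary representations \cite{Howe,Sca} with the coherent state argument for quantum de Finetti theorems \cite{CKMR}, which was adapted to Gaussian states in \cite{Lev}.

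Section~\ref{sec:mix} establishes the representation and its consequences. Section~\ref{sec:samp} turns it into random features, and Section~\ref{sec:conc} concludes. Appendices~\ref{app:A} and~\ref{app:B} prove the two main lemmas.

\section{Mixture representation of non-stationary kernels}\label{sec:mix}

We first define the class of formulas to be classified.

\begin{defn}\label{def:rule}
A \emph{rule in dimension $D$} is a continuous function $K:\R^D\times\cP_D\times\cP_D\to\C$ with $K(\bo;I,I)=1$ such that
\begin{enumerate}
\item[(i)] the kernel $K(\bx-\bx';\Sigma(\bx),\Sigma(\bx'))$ is positive definite for every map $\Sigma:\R^D\to\cP_D$;
\item[(ii)] $K(A\bu;A\Sigma A^\top,A\Sigma'A^\top)=K(\bu;\Sigma,\Sigma')$ for every invertible matrix $A$.
\end{enumerate}
Its \emph{restriction} to dimension $d\le D$ is the rule
\[
K^{(d)}(\bu;\Sigma,\Sigma'):=K((\bu,\bo);\Sigma\oplus I,\Sigma'\oplus I).
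\]
A \emph{rule in every dimension} is a sequence of rules, one in each dimension, each being the restriction of the next. We denote all of them by the same letter.
\end{defn}

Condition (i) involves finitely many points at a time, so it makes no difference to require $\Sigma(\cdot)$ to be smooth. By perturbing repeated locations, it is also equivalent to positive definiteness on the set of pairs $(\bx,\Sigma)$.

\begin{defn}\label{def:mix}
For $z\in\C$ with $\re z=1/2$ and $r\ge0$, put $\Sigma_z:=z\Sigma+\bar z\Sigma'$, $Q_z:=\bu^\top\Sigma_z^{-1}\bu$, and
\[
G_{z,r}(\bu;\Sigma,\Sigma'):=\frac{(\det\Sigma\,\det\Sigma')^{1/4}}{(\det\Sigma_z)^{1/2}}\,e^{-rQ_z}.
\]
The square root is continuous in $z$ and positive at $z=1/2$. An \emph{elementary rule} is a finite product
\begin{equation}\label{eq:chi}
\chi(\bu;\Sigma,\Sigma')=\Big(\frac{\det\Sigma}{\det\Sigma'}\Big)^{iT}\prod_{j=1}^{J}G_{Z_j,R_j}(\bu;\Sigma,\Sigma'),
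\end{equation}
where $T\in\R$, $J\in\{0,1,2,\ldots\}$, $\re Z_j=1/2$ and $R_j\ge0$. A \emph{spectral mixture} is a function $\E[\chi]$, where the parameters $T,J,(Z_j,R_j)_{j\le J}$ are random with any joint law.
\end{defn}

The kernel \eqref{eq:PS} is the spectral mixture with $T=0$, $J=1$, $Z_1=1/2$ and $R_1=R$.

\begin{lem}\label{lem:suff}
Every spectral mixture is a rule in every dimension. Moreover, if $y_1,\ldots,y_d$ are the eigenvalues of $\Sigma'^{-1}\Sigma$, then
\begin{equation}\label{eq:mod}
|G_{z,r}|\le|G_{z,0}|=\prod_{l=1}^d\Big(1+|z|^2\frac{(y_l-1)^2}{y_l}\Big)^{-1/4}\le G_{1/2,0}=B\le1 .
\end{equation}
\end{lem}

\begin{proof}
Condition (ii) and compatibility with restriction are immediate. The Gaussian integral
\begin{equation}\label{eq:gauss}
G_{z,r}(\bu;\Sigma,\Sigma')=\frac{(\det\Sigma\,\det\Sigma')^{1/4}}{(2\pi)^{d/2}}\int_{\R^d}e^{-\frac z2\bw^\top\Sigma\bw}\,e^{-\frac{\bar z}2\bw^\top\Sigma'\bw}\,e^{i\sqrt{2r}\,\bw^\top\bu}\,d\bw
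\end{equation}
exhibits $G_{z,r}(\bx-\bx';\Sigma,\Sigma')$ as an inner product in $L^2(\R^d)$. Products and mixtures preserve positive definiteness, which gives (i). For \eqref{eq:mod}, use (ii) to take $\Sigma'=I$ and $\Sigma$ diagonal. Then observe that $\re(zy+\bar z)>0$, that $|zy+\bar z|^2=y+|z|^2(y-1)^2$, and that $|z|\ge1/2$. Mixtures are continuous by dominated convergence.
\end{proof}

The converse uses the group $\Aff(m)$ of invertible maps $(b,A):x\mapsto Ax+b$ of $\R^m$. For $d\le m$, we embed $\Aff(d)$ in $\Aff(m)$ through the first $d$ coordinates. All representations are unitary and strongly continuous, on separable Hilbert spaces whose inner product is linear in the first argument.

\begin{defn}\label{def:rep}
Let $0\le n<m$. A \emph{model representation with $n$ columns} of $\Aff(m)$ acts on $L^2(\R^{m\times n};\cE)$ by
\begin{equation}\label{eq:model}
(\pi(b,A)w)(Y)=|\det A|^{n/2}\,e^{ib^\top Yv}\,\kappa(\det A)\,w(A^\top Y),
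\end{equation}
where $v\in\R^n$ and $\kappa$ is a representation of the multiplicative group $\R\setminus\{0\}$ on a Hilbert space $\cE$.

A representation $\pi$ of $\Aff(m)$ \emph{carries $n$ frequencies} if there are $v\in\R^n$ and a projection-valued measure $\Pi$, concentrated on the $m\times n$ matrices of rank $n$, such that
\[
\pi(0,A)\,\Pi(S)\,\pi(0,A)^{-1}=\Pi(A^{-\top}S),\qquad \pi(b,I)=\int e^{ib^\top Yv}\,\Pi(dY).
\]
For $n=0$, the space $\R^{m\times0}$ is a point, and the condition says that translations act trivially.
\end{defn}

The next lemma, proved in Appendix~\ref{app:A}, says that whatever is not yet a model representation gains a frequency when one dimension is given up.

\begin{lem}\label{lem:peel}
Let $\pi$ be a representation of $\Aff(m)$ which carries $n$ frequencies, with $m\ge n+2$.

a) Up to equivalence, $\pi=\pi'\oplus\pi''$, where $\pi'$ is a model representation with $n$ columns and the restriction of $\pi''$ to $\Aff(m-1)$ carries $n+1$ frequencies.

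b) Let $\pi_0$ be the model representation with $n$ columns, $\cE=\C$, $v=0$ and $\kappa=1$. For every $O(m)$-fixed vector $w$ of $\pi$, there is an $O(m)$-fixed vector $w_0$ of $\pi_0$, of the same norm, such that $|\langle\pi(g)w,w\rangle|\le\langle\pi_0(g)w_0,w_0\rangle$ for all $g\in\Aff(m)$.
\end{lem}

Model representations are handled by the following lemma, proved in Appendix~\ref{app:B}.

\begin{lem}\label{lem:df}
Let $\pi$ be a model representation of $\Aff(m)$ with $n$ columns, let $w$ be fixed by $O(m)$, and suppose that $m>d+2n+2$. There is a spectral mixture $K^*$ with $J=n$ such that, for all $(b,A)\in\Aff(d)$ with $\det A>0$,
\[
\big|\langle\pi(b,A)w,w\rangle-\|w\|^2K^*(b;AA^\top,I)\big|\le\frac{2dn(n+1)}{m-d-2n-2}\,\|w\|^2 .
\]
\end{lem}

We can now prove the main result.

\begin{thm}\label{thm:finite}
Let $K$ be a rule in dimension $D$, and let $d,n\ge1$ be integers with $32dn^2\le D$. There is a spectral mixture $K^*$ with $J\le n$ such that, for all $\bu\in\R^d$ and $\Sigma,\Sigma'\in\cP_d$,
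\begin{equation}\label{eq:main}
\big|K^{(d)}(\bu;\Sigma,\Sigma')-K^*(\bu;\Sigma,\Sigma')\big|\le\frac{8dn^2}{D}+2\delta_n\,B^n ,
\end{equation}
where $\delta_n:=\min\big\{1,\ 2-2\,|K^{(1)}(0;e^{11/\sqrt n},1)|\big\}$.
\end{thm}

\begin{proof}
By (i), there is a continuous map $\Phi$ from $\R^D\times\cP_D$ to a Hilbert space $\mathcal H$, whose range spans a dense subspace, such that $\langle\Phi(\bx,\Sigma),\Phi(\bx',\Sigma')\rangle=K(\bx-\bx';\Sigma,\Sigma')$. By (ii),
\[
\pi(b,A)\Phi(\bx,\Sigma):=\Phi(A\bx+b,A\Sigma A^\top)
\]
defines a representation of $\Aff(D)$. The unit vector $\Omega=\Phi(\bo,I)$ is fixed by $O(D)$, and
\[
K^{(d)}(b;AA^\top,I)=\langle\pi(g)\Omega,\Omega\rangle,\qquad g=(b,A)\in\Aff(d).
\]
By (ii) again, it suffices to prove \eqref{eq:main} at the arguments $(b;AA^\top,I)$ with $\det A>0$.

Split the spectral measure of the translation subgroup between $\{0\}$ and $\R^D\setminus\{0\}$. This writes $\pi$ as a sum of two representations, carrying $0$ and $1$ frequencies. Apply Lemma~\ref{lem:peel}a) repeatedly to each of them, stopping when the remainder carries $n$ frequencies. We obtain a finite orthogonal decomposition $\mathcal H=\bigoplus_a\mathcal H_a$, where $\mathcal H_a$ is invariant under $\Aff(m_a)$ for some $m_a\ge D-n$. Each $\mathcal H_a$ is either a model representation with fewer than $n$ columns, or a remainder carrying $n$ frequencies. Each splitting commutes with the group acting at that stage, so the component $w_a$ of $\Omega$ in $\mathcal H_a$ is fixed by $O(m_a)$. For $g\in\Aff(d)$,
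\[
\langle\pi(g)\Omega,\Omega\rangle=\sum_a\langle\pi(g)w_a,w_a\rangle .
\]

Put $\varepsilon=8dn^2/D\le1/4$. Since $m_a-d-2n-2\ge D-6dn^2\ge D/2$, the error constant in Lemma~\ref{lem:df} is at most $\varepsilon$ for any number of columns up to $n$. The term of each model representation is therefore within $\varepsilon\|w_a\|^2$ of $\|w_a\|^2K_a^*$, for some spectral mixture $K^*_a$. For a remainder, Lemma~\ref{lem:peel}b), Lemma~\ref{lem:df} and \eqref{eq:mod} give
\begin{equation}\label{eq:deep}
|\langle\pi(g)w_a,w_a\rangle|\le(B^n+\varepsilon)\|w_a\|^2 .
\end{equation}
Let $\delta\le1$ be the sum of $\|w_a\|^2$ over the remainders, and set
\[
K^*:=\delta B^n+\sum_{a\ \mathrm{model}}\|w_a\|^2K_a^* .
\]
This is a spectral mixture with $J\le n$, and $|K^{(d)}-K^*|\le\varepsilon+2\delta B^n$.

It remains to show that $\delta\le\delta_n$. Take $b=0$ and $AA^\top=e^h\oplus I$ with $h=11/\sqrt n$. Then $B^{-2n}=\cosh(h/2)^n\ge1+nh^2/8>16$, so that $B^n+\varepsilon\le1/2$. By \eqref{eq:deep},
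\[
|K^{(1)}(0;e^h,1)|\le(1-\delta)+\delta/2 ,
\]
which is the required bound.
\end{proof}

\begin{rem}
On the region $B\le\beta$, for any fixed $\beta<1$, the bound \eqref{eq:main} is uniform over all rules. On the whole space, it depends on $K$ only through the modulus of continuity of one function of one variable. Suppose that $1-|K^{(1)}(0;e^h,1)|\le\Lambda h^2$ with $\Lambda\ge1$, as holds for some $\Lambda$ whenever $K$ is twice differentiable. The error is then at most $8dn^2/D+484\Lambda/n$. The choice $n=\lceil(\Lambda D/d)^{1/3}\rceil$ makes it $\mathcal O((\Lambda^2d/D)^{1/3})$, with an absolute constant. This estimate is trivial when that $n$ is not admissible.
\end{rem}

Letting $D$ tend to infinity gives a non-stationary form of Schoenberg's theorem.

\begin{thm}\label{thm:all}
a) $K$ is a rule in every dimension if and only if it is a spectral mixture:
\begin{equation}\label{eq:rep}
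K(\bu;\Sigma,\Sigma')=\E\Bigg[\Big(\frac{\det\Sigma}{\det\Sigma'}\Big)^{iT}\prod_{j=1}^J\frac{(\det\Sigma\,\det\Sigma')^{1/4}}{\det(Z_j\Sigma+\bar Z_j\Sigma')^{1/2}}\,e^{-R_j\bu^\top(Z_j\Sigma+\bar Z_j\Sigma')^{-1}\bu}\Bigg].
\end{equation}

b) The law of the random elementary rule $\chi$ is determined by $K$. In particular, $K$ is real if and only if $\chi$ and $\bar\chi$ have the same law.
\end{thm}

\begin{proof}
Sufficiency is Lemma~\ref{lem:suff}. For necessity, apply Theorem~\ref{thm:finite} with $d=n=\ell$ and $D=32\ell^4$. By continuity, $\delta_\ell\to0$. We obtain spectral mixtures $K^*_\ell$ which converge to $K$ uniformly in each dimension. In dimension one, they are therefore equicontinuous at $(0;1,1)$.

We check that their parameter laws are tight. Write $\E_\ell$ for expectation under the $\ell$-th law. By \eqref{eq:chi} and \eqref{eq:mod},
\[
K^*_\ell(u;1,1)=\E_\ell\big[e^{-u^2\sum_jR_j}\big],\qquad
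|K_\ell^*(0;y,1)|\le\E_\ell\Big[\Big(1+\frac{(y-1)^2}{y}\sum_j|Z_j|^2\Big)^{-1/4}\Big].
\]
The left-hand sides tend to $1$, uniformly in $\ell$, as $u\to0$ and $y\to1$. Hence $\sum_jR_j$ and $\sum_j|Z_j|^2$ are tight, and so is $J\le4\sum_j|Z_j|^2$. On sets where $\sum_j|Z_j|^2$ is bounded, $\prod_jG_{Z_j,0}(0;e^h,1)\to1$ uniformly as $h\to0$. The characteristic functions $\E_\ell[e^{ihT}]$ are therefore equicontinuous at $0$, so $T$ is tight. By Prokhorov's theorem, a subsequence of the parameter laws converges weakly. Since \eqref{eq:chi} is bounded and continuous in its parameters, the limit law satisfies \eqref{eq:rep}.

For b), let $p=(\bu;\Sigma,\Sigma')$ denote an argument in any dimension, and put $p^*=(-\bu;\Sigma',\Sigma)$. Elementary rules satisfy $\chi(p^*)=\overline{\chi(p)}$ and $\chi(p_1\oplus p_2)=\chi(p_1)\chi(p_2)$. Thus
\begin{equation}\label{eq:mom}
\E[\chi(p_1)\cdots\chi(p_l)]=K(p_1\oplus\cdots\oplus p_l)
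\end{equation}
determines all the mixed moments of the bounded variables $\chi(p)$ and their conjugates, and hence their joint law.
\end{proof}

Taking $\Sigma'=\Sigma$ in \eqref{eq:rep} gives $K(\bu;\Sigma,\Sigma)=k(\bu^\top\Sigma^{-1}\bu)$, where $k$ is given by \eqref{eq:sch} with $R=\sum_jR_j$. We call $k$ the \emph{profile} of the rule. A non-stationary extension of $k$ thus splits Schoenberg's radius $R$ into finitely many parts, and pays one determinant factor for each part. The cheapest choice is \eqref{eq:PS}.

\begin{cor}\label{cor:opt}
Let $K$ be a rule in every dimension whose profile $k$ vanishes at infinity. Then $|K|\le B$. Moreover, $K(\bo;\Sigma,\Sigma')=B$ for all $\Sigma,\Sigma'$ if and only if $K=B\,k(Q)$.
\end{cor}

\begin{proof}
We have $R>0$ almost surely. Hence $J\ge1$, and $|\chi|\le B$ by \eqref{eq:mod}. If $K(0;y,1)=B$, then $\chi(0;y,1)=B$ almost surely. For $y\ne1$, \eqref{eq:mod} then forces $J=1$ and $Z_1=1/2$. It follows that $y^{iT}=1$ for all rational $y>0$, so $T=0$. The converse is clear.
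\end{proof}

The next corollary describes every valid modification of \eqref{eq:PS} built from the same two ingredients.

\begin{cor}\label{cor:BQ}
Let $F:(0,1]\times[0,\infty)\to\R$ be continuous, with $F(1,0)=1$. The kernel $F(B,Q)$ is positive definite for every $d$ and every field $\Sigma(\cdot)$ if and only if
\[
F(\beta,q)=c_0+\sum_{n\ge1}c_n\,\beta^n\,k_n(q),
\]
where $c_n\ge0$, $\sum_{n\ge0}c_n=1$, and each $k_n$ is of the form \eqref{eq:sch}.
\end{cor}

\begin{proof}
Such a series is a spectral mixture. Conversely, if $F(B,Q)$ is always positive definite, then it is a rule in every dimension, and so equals some $\E[\chi]$. By \eqref{eq:mom},
\[
\E\big[\chi(p)\overline{\chi(p')}\big]=F\big(B(p)B(p'),\,Q(p)+Q(p')\big).
\]
Hence $\E|\chi(p)-\chi(p')|^2=0$ whenever $p$ and $p'$ have the same values of $B$ and $Q$. Taking $p'=p^*$ shows that $\chi(p)$ is real.

For $h\ge0$, let $y(h)\ge1$ be such that $B=e^{-h}$ at $(0;y(h),1)$, and put $f(h)=\chi(0;y(h),1)$. Almost surely, $f$ is real and $f(h+h')=f(h)f(h')$, first for rational arguments and then everywhere by continuity. So $f(h)=e^{-ah}$ for some random $a$. By \eqref{eq:mod}, $\prod_j(1+|Z_j|^2x)=(1+x/4)^a$ for all $x\ge0$, which forces every $Z_j$ to equal $1/2$. As $f$ is real, $T=0$. Thus $\chi=B^Je^{-RQ}$, and we conclude by conditioning on $J$.
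\end{proof}

\begin{rem}
No finite dimension makes the representation exact. For real $a>D$, formula \eqref{eq:gamma} below shows that $\det(\Sigma+\Sigma')^{-(a-1)/2}$ is a positive definite kernel on $\cP_D$. So $B^ae^{-Q}=B^{a-1}G_{1/2,1}$ is a rule in dimension $D$. By Corollary~\ref{cor:BQ}, this formula is valid in every dimension only if $a$ is an integer. For the pure powers $B^a$, the restriction to integers is classical; see \cite{Sra}.
\end{rem}

We now let the profile vary too. Let $\Theta$ be any set of shape parameters. A \emph{marked rule} is a family $(K_{\theta\theta'})_{\theta,\theta'\in\Theta}$ of continuous functions, defined in every dimension, which satisfy (ii), are compatible with restriction, and have $K_{\theta\theta}(\bo;I,I)=1$. In place of (i), we require that
\[
K_{\theta(\bx)\theta(\bx')}(\bx-\bx';\Sigma(\bx),\Sigma(\bx'))
\]
be positive definite for all maps $\theta(\cdot)$ and $\Sigma(\cdot)$. Each $K_{\theta\theta}$ is then a rule. Let $\mu_\theta$ be the law of its radius $R$.

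\begin{cor}\label{cor:marks}
a) The marked rules are exactly the families $K_{\theta\theta'}=\int\chi\,M_{\theta\theta'}(d\chi)$, where the $M_{\theta\theta'}$ are complex measures on the set of elementary rules, each $M_{\theta\theta}$ has mass one, and $(\theta,\theta')\mapsto M_{\theta\theta'}(S)$ is positive definite for every measurable $S$. These measures are unique.

b) If no $\mu_\theta$ has an atom at $0$, then
\[
|K_{\theta\theta'}|\le B\int\sqrt{d\mu_\theta\,d\mu_{\theta'}} .
\]
For any prescribed laws $\mu_\theta$, the marked rule $B\int e^{-rQ}\sqrt{d\mu_\theta\,d\mu_{\theta'}}(r)$ attains this bound at $\bu=\bo$.
\end{cor}

\begin{proof}
For finitely supported coefficients $(c_\theta)$, the function $\sum c_\theta\bar c_{\theta'}K_{\theta\theta'}$ is a nonnegative multiple of a rule in every dimension. Theorem~\ref{thm:all} and polarization provide the measures $M_{\theta\theta'}$. The moment argument \eqref{eq:mom} also applies to complex measures. It gives uniqueness, and therefore positivity of $\sum c_\theta\bar c_{\theta'}M_{\theta\theta'}$. The converse follows from the Schur product theorem.

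For b), positivity implies $|M_{\theta\theta'}|\le\sqrt{dM_{\theta\theta}\,dM_{\theta'\theta'}}$ as measures. The latter is carried by $\{R>0\}$, where $|\chi|\le B$. By the Cauchy--Schwarz inequality, its mass can only increase when $M_{\theta\theta}$ and $M_{\theta'\theta'}$ are replaced by their images under $\chi\mapsto R=-\log\chi(1;1,1)$. The last assertion follows from a).
\end{proof}

The extremal kernel in b) is of the form proposed by Stein \cite{Stein}. For the profiles $k(q^{\alpha/2})$ of \cite{LWG}, $\mu_\alpha$ is the law of $R^{2/\alpha}A_\alpha$, where $A_\alpha$ is independent of $R$ and $\E[e^{-qA_\alpha}]=e^{-q^{\alpha/2}}$. This gives the most strongly correlated version of each family in \cite{LWG} with a varying exponent $\alpha(\bx)$. It also reveals an obstruction. For the exponential power kernel, $\mu_2$ is a point mass, whereas $\mu_\alpha$ has a density when $\alpha<2$. Under any marked rule, the regions $\{\alpha=2\}$ and $\{\alpha<2\}$ are therefore exactly uncorrelated.

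Table~\ref{tab} lists real closed forms obtained from \eqref{eq:rep}. The first three rows have the same profile $k(q^{\alpha/2})$, which can be a generalized Cauchy, generalized Mat\'ern, Tricomi or Fox $H$ profile from \cite{LWG}. The parameter $s$ leaves the stationary kernel unchanged, and controls how quickly correlation is lost when the local matrix changes. The third row needs only real arithmetic. With $\Gamma=\bar\Sigma+s^2(\Sigma-\Sigma')\bar\Sigma^{-1}(\Sigma-\Sigma')$, one has
\[
\re Q_z=\bu^\top\Gamma^{-1}\bu,\qquad |G_{z,0}|^2=\Big(\frac{\det\Sigma\,\det\Sigma'}{\det\bar\Sigma\,\det\Gamma}\Big)^{1/2}.
\]

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}\hline
Name & Parameters & Kernel\\\hline
Paciorek--Schervish & $J=1$, $Z_1=\frac12$ & $B\,k(Q^{\alpha/2})$\\
Oscillating & $J=1$, $Z_1$ uniform on $\{z,\bar z\}$ & $\re\big[G_{z,0}\,k(Q_z^{\alpha/2})\big]$\\
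Conjugate pair & $J=2$, $Z_1=z$, $Z_2=\bar z$ & $|G_{z,0}|^2\,k\big((\re Q_z)^{\alpha/2}\big)$\\
Volume & $J=0$, $T$ symmetric & $\E\big[\cos\big(T\log\frac{\det\Sigma}{\det\Sigma'}\big)\big]$\\\hline
\end{tabular}
\caption{Real rules valid in every dimension, with $z=\frac12+is$, $s\in\R$, and $k$ as in \eqref{eq:sch}. In the first three rows, $T=0$ and $R_j=R^{2/\alpha}A_\alpha/J$.}\label{tab}
\end{table}

\section{Sampling non-stationary spectral mixtures}\label{sec:samp}

The representation \eqref{eq:rep} leads directly to random features. Fix a reference matrix $\Sigma_0\in\cP_d$.

\begin{prop}\label{prop:rff}
Let $K$ be a rule in every dimension. Draw its parameters $T,J,(Z_j,R_j)$ and, independently, i.i.d.\ vectors $\bw_j\sim\mathcal N(\bo,\Sigma_0^{-1})$. Put $\bm\eta=\sum_{j\le J}\sqrt{2R_j}\,\bw_j$ and
\[
\varphi(\bx)=e^{i\bm\eta^\top\bx}\,\Big(\frac{\det\Sigma(\bx)}{\det\Sigma_0}\Big)^{J/4+iT}\exp\Big(-\frac12\sum_{j=1}^JZ_j\,\bw_j^\top(\Sigma(\bx)-\Sigma_0)\bw_j\Big).
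\]
Then $\E|\varphi(\bx)|^2=1$ and $\E\big[\varphi(\bx)\overline{\varphi(\bx')}\big]=K(\bx-\bx';\Sigma(\bx),\Sigma(\bx'))$. Moreover, $\bm\eta$ has the law of $\sqrt{2R}\,\Sigma_0^{-1/2}\bm N$.
\end{prop}

\begin{proof}
Condition on the parameters. Since $Z_j+\bar Z_j=1$, the terms of $\varphi(\bx)\overline{\varphi(\bx')}$ containing $\Sigma_0$ cancel against the density of the $\bw_j$. By \eqref{eq:gauss}, the conditional expectation is $\chi(\bx-\bx';\Sigma(\bx),\Sigma(\bx'))$. It equals $1$ when $\bx=\bx'$, which gives integrability, and we can average over the parameters. Finally, $\bm\eta$ is conditionally Gaussian with covariance $2R\,\Sigma_0^{-1}$.
\end{proof}

The frequencies are thus the stationary random projections of \cite{LWG}, and non-stationarity enters only through an explicit complex amplitude. The case $J=1$, $Z_1=1/2$, $T=0$ is the importance sampling idea of \cite{EA}. If $J\le n$, $\Sigma(\bx)\succeq\Sigma_0$ and $\det\Sigma(\bx)\le c\det\Sigma_0$, then $|\varphi|\le c^{n/4}$, so Hoeffding's inequality applies to Monte Carlo averages. The constant $c$ can be exponential in $d$ when the local matrix varies in many directions.

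\section{Conclusion}\label{sec:conc}

We have classified the coordinate-free ways of making a Mahalanobis kernel non-stationary through the local matrices at its two arguments. The classification is exact for rules valid in every dimension, and holds up to an explicit error for rules valid in one large dimension. It singles out the Paciorek--Schervish kernel, shows that its prefactor cannot be improved, and extends the spectral mixture approach of \cite{LWG} to the entire class.

We do not know the optimal rate in Theorem~\ref{thm:finite}, nor whether the dependence on $\delta_n$ can be removed. Kernels that use the whole field $\Sigma(\cdot)$, such as those defined by stochastic partial differential equations, lie outside Definition~\ref{def:rule}.

\appendix

\section{Extraction of frequencies}\label{app:A}

This appendix proves Lemma~\ref{lem:peel}. Let $e_1,\ldots,e_m$ be the standard basis of $\R^m$, and let $Y_0=(e_1,\ldots,e_n)$. The group $GL_m(\R)$ acts transitively on the $m\times n$ matrices of rank $n$ by $Y\mapsto A^{-\top}Y$. The stabilizer of $Y_0$ is
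\[
L=\left\{\begin{pmatrix}I_n&0\\ C&A_1\end{pmatrix}: C\in\R^{(m-n)\times n},\ A_1\in GL_{m-n}(\R)\right\}.
\]
Let $L_1$ be its normal subgroup of matrices of determinant one. Since $n<m$, we can choose a Borel map $Y\mapsto g_Y\in SL_m(\R)$ with $g_Y^\top Y=Y_0$. We use two classical results.

\begin{itemize}
\item \emph{Mackey's imprimitivity theorem} \cite[Chapter 6]{Fol}: a representation with a covariant projection-valued measure on a homogeneous space is induced from the stabilizer. In our setting, there is a representation $\sigma$ of $L$ on a Hilbert space $\cE$ such that, up to equivalence, $\Pi$ acts on $L^2(\R^{m\times n};\cE)$ by multiplication by indicator functions, and
\begin{equation}\label{eq:ind}
(\pi(b,A)w)(Y)=|\det A|^{n/2}\,e^{ib^\top Yv}\,\sigma\big(g_Y^{-1}A\,g_{A^\top Y}\big)\,w(A^\top Y).
\end{equation}
\item \emph{The Howe--Moore theorem} \cite{HM}: in a representation of $SL_l(\R)$, $l\ge2$, with no nonzero fixed vector, all matrix coefficients vanish at infinity. Hence, in any representation, a vector fixed by an unbounded subgroup is fixed by all of $SL_l(\R)$.
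\end{itemize}

Let $\cE'$ be the space of vectors fixed by $\sigma(L_1)$, and let $\cE''$ be its orthogonal complement. Both are invariant under $L$.

\begin{lem}\label{lem:shear}
Let $a,f\in\R^m$ satisfy $a\ne0$, $a^\top Y_0=0$ and $a^\top f=0$, and suppose that $f$ is not in the column space of $Y_0$. Then every vector fixed by $\sigma(I+af^\top)$ belongs to $\cE'$.
\end{lem}

\begin{proof}
Complete $e_1,\ldots,e_n,f$ to a basis of $a^\perp$ and append $a/\|a\|^2$. The matrix $h$ with these rows belongs to $L$, and $h(I+af^\top)h^{-1}=I+e_me_{n+1}^\top$. As $\cE'$ is invariant under $L$, it suffices to consider a vector $\zeta$ fixed by this last matrix. Its powers are unbounded in the block $SL_{m-n}(\R)$. By the Howe--Moore theorem, $\zeta$ is fixed by that block.

Now let $g=I+te_ie_j^\top$ with $j\le n<i$. There are diagonal matrices $h_l$ in the block such that $h_lgh_l^{-1}\to I$. Following Mautner's argument,
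\[
\|\sigma(g)\zeta-\zeta\|=\|\sigma(h_lgh_l^{-1})\zeta-\zeta\|\longrightarrow0 .
\]
These matrices $g$ and the block together generate $L_1$, so $\zeta\in\cE'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
Part b) follows from \eqref{eq:ind} by taking $w_0(Y)=\|w(Y)\|$.

For a), let $\pi'$ and $\pi''$ be the parts of \eqref{eq:ind} with values in $\cE'$ and $\cE''$. On $\cE'$ we have $\sigma=\kappa\circ\det$ for some representation $\kappa$. Since $\det g_Y=1$, $\pi'$ has the form \eqref{eq:model}.

We turn to $\pi''$. Let $Y'$ consist of the first $m-1$ rows of $Y$. It has rank $n$ almost everywhere. For $c\in\R^{m-1}\subset\R^m$, consider the shear $s_c=I+ce_m^\top$. These shears form a group isomorphic to $\R^{m-1}$. Since $s_c^\top Y=Y+e_mc^\top Y$, they leave $Y'$ unchanged, so the operators $\pi''(0,s_c)$ commute with multiplication by functions of $Y'$. Let $\widetilde\Pi$ be the joint spectral measure of $Y'$ and of the shear group. It lives on the matrices $(Y',\xi)\in\R^{(m-1)\times(n+1)}$, and for $b,c\in\R^{m-1}$,
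\[
\pi''(0,s_c)=\int e^{ic^\top\xi}\,d\widetilde\Pi,\qquad \pi''(b,I)=\int e^{ib^\top Y'v}\,d\widetilde\Pi .
\]
For $A\in GL_{m-1}(\R)$ we have $As_cA^{-1}=s_{Ac}$. So $\widetilde\Pi$ satisfies both identities of Definition~\ref{def:rep}, with the vector $(v,0)$. It remains to show that it is concentrated on matrices of rank $n+1$.

Let $w$ be in the range of the projection $\widetilde\Pi(\{\xi\text{ is in the column space of }Y'\})$. For each $Y'$ of rank $n$, formula \eqref{eq:ind} defines a representation of the shear group on functions of the last row of $Y$. Let $\lambda_{Y'}$ be the spectral measure of $w(Y',\cdot)$ in this representation. By uniqueness of Fourier transforms, $\langle d\widetilde\Pi\,w,w\rangle=\lambda_{Y'}(d\xi)\,dY'$. Hence, for almost every $Y'$, the measure $\lambda_{Y'}$ is carried by the column space of $Y'$.

Choose measurably a unit vector $c=c(Y')\in\R^{m-1}$ with $c^\top Y'=0$, which is possible because $m-1>n$. Then $s_c$ fixes $w(Y',\cdot)$. Since $s_c^\top Y=Y$, formula \eqref{eq:ind} shows that, for almost every $Y$, the vector $w(Y)$ is fixed by
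\[
\sigma(g_Y^{-1}s_c\,g_Y)=\sigma(I+af^\top),\qquad a=g_Y^{-1}c,\quad f=g_Y^\top e_m .
\]
Here $a^\top Y_0=c^\top Y=0$ and $a^\top f=c^\top e_m=0$. As $Y'$ has rank $n$, the vector $e_m$ is not in the column space of $Y$, so $f$ is not in that of $Y_0$. Lemma~\ref{lem:shear} gives $w(Y)\in\cE'\cap\cE''=\{0\}$. The projection is therefore zero.
\end{proof}

\section{Gaussian approximation of model representations}\label{app:B}

This appendix proves Lemma~\ref{lem:df}. For $n=0$, the lemma is Stone's theorem for the group $h\mapsto\kappa(e^{h/2})$, with no error. We therefore assume that $n\ge1$.

Let $\Gamma_n(a)=\pi^{n(n-1)/4}\prod_{j=0}^{n-1}\Gamma(a-j/2)$. We use two standard formulas \cite[Section 2.1]{Mui}, valid for $S\in\cP_n$, $a>(n-1)/2$ and $m\ge n$:
\begin{align}
\int_{\cP_n}e^{-\tr(PS)}(\det P)^{a-\frac{n+1}2}\,dP&=\Gamma_n(a)(\det S)^{-a},\label{eq:gamma}\\
\int_{\R^{m\times n}}F(Y^\top Y)\,dY&=\gamma_m\int_{\cP_n}F(S)(\det S)^{\frac{m-n-1}2}\,dS,\qquad\gamma_m:=\frac{\pi^{mn/2}}{\Gamma_n(m/2)}.\label{eq:polar}
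\end{align}
For $\tau=(P,V)$, with $P\in\cP_n$ and $V$ real symmetric, define the unit vector
\[
\psi^m_\tau(Y)=(\pi^{-n}\det P)^{m/4}\exp\big(-\tfrac12\tr((P+iV)Y^\top Y)\big)
\]
of $L^2(\R^{m\times n})$. It factorizes over rows: $\psi_\tau^m=\psi_\tau^d\otimes\psi_\tau^{m-d}$. The next lemma is the classical resolution of the identity by these coherent states. We include the proof because we need its constant.

\begin{lem}\label{lem:res}
There is a measure $\nu$ on the pairs $\tau$, depending only on $n$, with the following property. If $m>2n$ and $w(Y)=W(Y^\top Y)$ is square integrable with values in a Hilbert space, then
\[
\|w\|^2=c_m\int\Big\|\int w\,\overline{\psi_\tau^m}\,dY\Big\|^2\nu(d\tau),\qquad c_m:=\frac{\Gamma_n(m/2)}{\Gamma_n((m-n-1)/2)} .
\]
Moreover, if $m>d+2n+2$, then $\rho:=c_{m-d}/c_m$ satisfies
\[
0\le1-\rho\le\frac{dn(n+1)}{2(m-d-2n-2)} .
\]
\end{lem}

\begin{proof}
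By \eqref{eq:polar}, the inner integral is a Fourier transform in the variable $V$. Plancherel's theorem gives, for a constant $C_n$ depending only on $n$,
\[
\int\Big\|\int w\,\overline{\psi_\tau^m}\,dY\Big\|^2dV=C_n\gamma_m^2\,(\pi^{-n}\det P)^{m/2}\int_{\cP_n}\|W(S)\|^2(\det S)^{m-n-1}e^{-\tr(PS)}\,dS .
\]
Put $\nu(d\tau)=C_n^{-1}(\det P)^{-n-1}\,dP\,dV$, and integrate in $P$ using \eqref{eq:gamma} with $a=(m-n-1)/2$. By \eqref{eq:polar}, the result is $\pi^{-mn/2}\gamma_m\Gamma_n(a)\|w\|^2=\|w\|^2/c_m$.

Next, treat $m$ as a real variable $x>2n+2$. The function $\log c_x$ is a sum of $n$ differences of values of $\log\Gamma$. In each difference, the two arguments are $(n+1)/2$ apart and are at least $(x-2n)/2$. Since $0<(\log\Gamma)''(y)\le1/(y-1)$ for $y>1$,
\[
0\le\frac{d}{dx}\log c_x\le\frac{n(n+1)}{2(x-2n-2)} .
\]
Integrate over $[m-d,m]$ and use $1-\rho\le\log(1/\rho)$.
\end{proof}

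\begin{proof}[Proof of Lemma~\ref{lem:df}]
We may assume that $\|w\|=1$. Since $w$ is fixed by $SO(m)$ and $m>n$, it is a function of $Y^\top Y$. Fix $(b,A)\in\Aff(d)$ with $\det A>0$, and put $U=\pi(b,A)$ and $\Sigma=AA^\top$. The operator $U$ acts only on the first $d$ rows and on $\cE$, so we also regard it as a unitary operator on $\mathcal F=L^2(\R^{d\times n};\cE)$.

Let $w_\tau\in\mathcal F$ be the integral of $w$ against $\overline{\psi_\tau^{m-d}}$ over the last $m-d$ rows. Let $\zeta_\tau\in\cE$ be its integral against $\overline{\psi^m_\tau}$ over all rows. Then $w'_\tau:=\psi_\tau^d\otimes\zeta_\tau$ is the orthogonal projection of $w_\tau$ on $\psi_\tau^d\otimes\cE$. Set
\[
X=\langle Uw,w\rangle,\qquad M=c_m\int\langle Uw'_\tau,w'_\tau\rangle\,\nu(d\tau).
\]

We first identify $M$. A real linear change of variables in $\R^n$, chosen measurably in $\tau$, turns the quadratic form $P+iV$ into $\mathrm{diag}(z_1,\ldots,z_n)$ with $\re z_j=1/2$. It turns $v$ into some $v'\in\R^n$. The integral over $\R^{d\times n}$ then factorizes over columns, and \eqref{eq:gauss} gives
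\[
\langle Uw'_\tau,w'_\tau\rangle=\langle\kappa(\det A)\zeta_\tau,\zeta_\tau\rangle\prod_{j=1}^nG_{z_j,r_j}(b;\Sigma,I),\qquad r_j=(v'_j)^2/2 .
\]
By Stone's theorem, the first factor equals $\int(\det\Sigma)^{it}\lambda_\tau(dt)$ for a positive measure $\lambda_\tau$ of mass $\|\zeta_\tau\|^2$. By Lemma~\ref{lem:res}, $c_m\lambda_\tau(dt)\nu(d\tau)$ is a probability measure. Hence $M=K^*(b;\Sigma,I)$, where $K^*$ is a spectral mixture with $J=n$ which does not depend on $(b,A)$.

We now compare $M$ with $X$, following \cite{CKMR}. Apply Lemma~\ref{lem:res}, polarized, to the $\mathcal F$-valued functions $Uw$ and $w$ of the last $m-d$ rows. This gives
\[
c_{m-d}\int\langle Uw_\tau,w_\tau\rangle\,d\nu=X,\qquad c_{m-d}\int\|w_\tau\|^2\,d\nu=1 .
\]
Applied to all $m$ rows, it gives $w=c_m\int\psi^m_\tau\otimes\zeta_\tau\,d\nu$ in the weak sense. This holds against every test vector, because both sides are orthogonal to the complement of the functions of $Y^\top Y$. Since $\langle Uw'_\tau,w_\tau\rangle=\langle\psi_\tau^m\otimes\zeta_\tau,U^*w\rangle$, and similarly with the two vectors exchanged,
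\[
c_{m-d}\int\langle Uw'_\tau,w_\tau\rangle\,d\nu=c_{m-d}\int\langle Uw_\tau,w'_\tau\rangle\,d\nu=\rho X .
\]
It follows that
\[
\Delta:=c_{m-d}\int\langle U(w_\tau-w'_\tau),w_\tau-w'_\tau\rangle\,d\nu=(1-2\rho)X+\rho M .
\]
By Pythagoras' theorem, $|\Delta|\le c_{m-d}\int(\|w_\tau\|^2-\|\zeta_\tau\|^2)\,d\nu=1-\rho$. As $|X|\le1$ and $|M|\le1$,
\[
|M-X|=|\Delta+(1-\rho)(M-2X)|\le4(1-\rho).
\]
The bound on $1-\rho$ in Lemma~\ref{lem:res} completes the proof.
\end{proof}

\end{document}
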